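# When is a misspecified working covariance harmless? Sharp bounds for semiparametric GEE in partially linear single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li, Liang and Wang (2015) proved that their semiparametric GEE estimator improves on unweighted least squares when the within-subject covariance is correctly specified. We ask what can be guaranteed when a working model is fitted to an arbitrary true covariance. We treat covariance selection models, which include autoregressive and antedependence structures, in their setting of covariates independent across visits. For a decomposable model, let $c\ge2$ be the largest number of maximal cliques sharing a visit. The worst-case variance relative to working independence is then exactly $c^2/\{4(c-1)\}$. Among all graphs, those that never lose to working independence are exactly those whose components are decomposable with $c\le2$ or are four-cycles. Thus a first-order Markov fit is always harmless, whereas a fit of order $q$ can inflate the variance of the unweighted estimator by the sharp factor $(q+1)^2/(4q)$. A loss of order $q$ occurs even for stationary AR$(q+1)$ errors. The bounds hold for sparse, dense and unbalanced data. We also give a working model that is harmless in general and retains the optimal weights under AR$(q)$ errors.

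## 1. Introduction

The partially linear single-index model for longitudinal data is

$$
Y_{ij}=Z_{ij}^\top\beta_0+\eta(X_{ij}^\top\theta_0)+e_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i. \tag{1.1}
$$

Here subject $i$ is seen at times $t_{i1}<\dots<t_{im_i}$, the link $\eta$ is unknown, $\|\theta_0\|=1$, and the errors of a subject are correlated. Chen, Li, Liang and Wang (2015), henceforth CLLW, estimated $(\beta_0,\theta_0)$ by semiparametric generalized estimating equations (SGEE), allowing the $m_i$ to be bounded or to diverge. Their Corollary 1 shows that SGEE with the true inverse covariance is at least as efficient as profile unweighted least squares (PULS). In their Table 3, the advantage survives when an AR(1) structure is fitted to ARMA(1,1) errors. This raises a question. Which working models improve on working independence *whatever the true covariance is*, and how much can the others lose?

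Efficiency theory for related models, such as Cheng, Zhou and Huang (2014) and Cheng, Honda and Li (2016), requires the covariance to be correctly specified or consistently estimated. Under misspecification, the eigenvalue bounds originating with Watson (1955) become infinite when the true covariance is unrestricted. Engle (1974), Sutradhar and Das (1999) and Wang and Carey (2003) studied the losses caused by particular misspecifications. Young and Shah (2024a, 2024b) showed that likelihood and moment fits can be worse than no weighting, and arbitrarily worse than the best weights in the working family.

One remedy is to minimize the sandwich variance itself, as Young and Shah do. Fan, Huang and Li (2007) and CLLW do so through the minimum generalized variance method. At the population level this is harmless by construction, provided that the family contains independence. Our subject is the likelihood and moment fits in routine use. The closest positive result that we know for these is due to Perron and González-Coya (2026), who compare ordinary least squares with an incorrect AR(1) correction in stationary time series. The harmlessness of a stationary AR(1) fit with i.i.d. regressors is essentially contained in their calculation, and we do not claim that special case.

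In this paper, we determine which covariance selection models are harmless, with no stationarity or other restriction on the true covariance. For every decomposable model we find the exact worst-case loss, and the full range of actual efficiencies compatible with a given nominal efficiency. For stationary errors, the problem turns out to be related to Steklov's problem on the growth of orthogonal polynomials. The answers rest on a particular feature of CLLW's framework, namely that the covariates are independent across visits. We show that the first-order guarantee fails without it.

Section 2 describes the estimators and the working models. Section 3 states the main results. Section 4 gives harmless ways of choosing the weights, and Section 5 gives numerical illustrations. Section 6 concludes. Assumptions are collected in Appendix A and proofs in Appendix B.

## 2. Estimation methodology

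Let $Y_i,Z_i,X_i,e_i$ stack the observations of subject $i$. Let $R_i=\operatorname{Var}(e_i)$ be positive definite, with diagonal part $\Sigma_i=\operatorname{diag}(\sigma_{ij}^2)$. Put $U_{ij}=X_{ij}^\top\theta_0$, and let $\Lambda_i$ have rows

$$
\Lambda_{ij}^\top=\Big(\{Z_{ij}-E(Z_{ij}\mid U_{ij})\}^\top,\ \dot\eta(U_{ij})\{X_{ij}-E(X_{ij}\mid U_{ij})\}^\top\Big).
$$

For weight matrices $W_i$, the SGEE estimator solves

$$
\sum_{i=1}^n\widehat\Lambda_i^\top(\theta)W_i\{Y_i-Z_i\beta-\widehat\eta(X_i\mid\beta,\theta)\}=0
$$

and then normalizes $\theta$. The hats denote the local linear estimates of CLLW. Their Theorem 1, recalled in Appendix A, implies that the estimator is asymptotically normal with covariance $v(W)\Omega^+$. Here $\Omega^+$ is the Moore–Penrose inverse of $\Omega=\operatorname{Var}(\Lambda_{ij})$, and

$$
v(W)=\frac{\sum_i\operatorname{tr}(W_iR_iW_i)}{(\sum_i\operatorname{tr}W_i)^2}. \tag{2.1}
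$$

A comparison of the scalars $v(W)$ therefore applies to all components of $(\beta_0,\theta_0)$ at once.

PULS corresponds to $W_i=I$, and *working independence* to $W_i=\Sigma_i^{-1}$. With $D=\sum_{i,j}\sigma_{ij}^{-2}$, the Cauchy–Schwarz inequality gives $v(\Sigma^{-1})=1/D\le v(I)$, with equality for constant variance. Define

$$
g=\frac1D\sum_i\operatorname{tr}W_i,\qquad \ell=\frac{v(W)}{v(\Sigma^{-1})}. \tag{2.2}
$$

If $W_i=R_i^{-1}$, then $\ell=1/g$. So $1/g$ is the variance ratio that a working covariance promises, and $\ell$ is the ratio that it delivers. Any upper bound on $\ell$ also bounds the ratio to PULS.

We next describe the working models. Let $G$ be a graph on the visits of a subject. For positive definite $R$, there is a unique positive definite matrix $R^G$ that agrees with $R$ on the diagonal and the edges, and whose inverse vanishes on the nonedges. It has the largest determinant among positive definite matrices with those entries, and it depends continuously on $R$. It is also the population Gaussian quasi-likelihood fit of the covariance selection model with graph $G$. See Dempster (1972), Grone et al. (1984) and Lauritzen (1996, Chapter 5). The fit has CLLW's variance–correlation form, with the edge correlations as parameters. Unless stated otherwise, we take

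$$
W_i=(R_i^{G_i})^{-1}. \tag{2.3}
$$

A graph is *decomposable* if it has no induced cycle of length four or more. Let $c(G)$ be the largest number of maximal cliques of $G$ that contain a common vertex. The main example is the band graph of order $q$, which joins visits $j\ne k$ when $|j-k|\le q$. It gives the antedependence model of order $q$, and for stationary errors on a regular grid it gives the Yule–Walker AR$(q)$ fit. This graph is decomposable with $c(G)\le q+1$, and equality holds once there are $2q+1$ visits.

## 3. Theoretical properties

The results below are exact statements about (2.1), so they cover sparse and dense data alike. A *common design* means that all subjects have the same graph $G$ and covariance $R$.

**Theorem 1.** *(i) Suppose that every $G_i$ is decomposable with $c(G_i)\le c$. For arbitrary $R_1,\dots,R_n$,*

$$
g\ge1,\qquad \frac1{g^2}\le\ell\le\frac{1+c(g-1)}{g^2}. \tag{3.1}
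$$

*Moreover, $g=1$ only if all edge correlations vanish.*

*(ii) Let $G$ be any decomposable graph with $c(G)=c\ge2$. As $R$ varies in a common design, the pairs $(g,\ell)$ are dense in the region (3.1).*

**Corollary 1.** *In the setting of Theorem 1(ii),*

$$
\sup_R\ell=\frac{c^2}{4(c-1)},\qquad \sup_R g\ell=c .
$$

*In the setting of Theorem 1(i), $\ell\le1$ whenever $g\ge c-1$. If $c\le2$, then*

$$
\ell\le1-(1-1/g)^2. \tag{3.2}
$$

**Remark 1.** By (3.2), a first-order Markov fit strictly improves on both working independence and PULS, unless all neighboring errors are uncorrelated. This extends Corollary 1 of CLLW to arbitrary misspecification of that model. The guaranteed improvement depends only on $g$, which is computed from the fit. The product $g\ell$ is the ratio of the true variance to the model-based variance, so the latter is too small by a factor of at most $c$.

Call a graph $G$ *safe* if $\ell\le1$ for every $R$ in a common design. The next theorem classifies all safe graphs, decomposable or not.

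**Theorem 2.** *For any finite graph $G$, the following are equivalent.*

*(a) $G$ is safe.*

*(b) Inequality (3.2) holds for every $R$ in a common design.*

*(c) Each connected component of $G$ is either decomposable with $c\le2$, or a cycle of length four.*

*If every $G_i$ is safe, then (3.2) holds for arbitrary $R_1,\dots,R_n$.*

**Remark 2.** A Markov model on a ring of four visits is thus safe, while one on a ring of five or more is not. The four-cycle is isolated, in that attaching any further vertex destroys its safety. Graphs with $c(G)\le2$ are the *dominoes* of Kloks, Kratsch and Müller (1995).

The unfavorable examples behind Theorems 1 and 2 have unequal variances. For autoregressive fits, the same constant is reached with equal variances, when $\ell$ is the ratio of SGEE to PULS.

We identify a spectral density $f$ with a function on the unit circle, and write $\int$ for the average over the circle. The Yule–Walker fit of order $q$ to $f$ is $|A|^{-2}$, where $A$ is a real polynomial of degree at most $q$ with no zeros in the closed unit disc.

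**Theorem 3.** *Consider a common design with $m$ visits, constant variance and the band graph of order $q\ge1$.*

*(i) The supremum of $\ell$ over $m$ and $R$ is $(q+1)^2/(4q)$.*

*(ii) If the errors are stationary with spectral density $f$, then as $m\to\infty$,*

$$
\ell\to\ell_q(f)=\frac{\int|A|^4f}{(\int|A|^2)^2\int f}. \tag{3.3}
$$

*Let $L_q$ be the supremum of $\ell_q(f)$ over stationary AR$(q+1)$ processes. There is an absolute constant $c_0>0$ such that, for every $q\ge2$,*

$$
L_q>1\qquad\text{and}\qquad c_0q\le L_q\le\frac{(q+1)^2}{4q}.
$$

**Remark 3.** Omitting one lag of a long autoregression can therefore be far worse than ignoring the correlation altogether, even though the fit reproduces the first $q$ autocorrelations exactly. The reverse of $A$ is the orthonormal polynomial of degree $q$ for $f$, so (3.3) is a normalized fourth moment of that polynomial. For the linear lower bound we adapt the construction with which Aptekarev, Denisov and Tulyakov (2016) solved Steklov's problem. We give a complete proof of the estimates needed here.

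Finally, we examine the role of independence across visits. Suppose instead that $E[\Lambda_{ij}\Lambda_{ik}^\top]=\Gamma_{jk}\Omega$ for a positive definite correlation matrix $\Gamma$. In a common design, the sandwich formula is then proportional to

$$
v_\Gamma(W)=\operatorname{tr}(\Gamma WRW)/\{\operatorname{tr}(\Gamma W)\}^2 .
$$

**Proposition 1.** *Let $m\ge4$, and let $W$ come from the first-order Markov fit. Then $v_\Gamma(W)\le v_\Gamma(I)$ for every positive definite correlation matrix $R$ if and only if $\Gamma=I$.*

## 4. Estimation of covariance matrices

We give three ways to obtain harmless weights. The first enlarges the band graph. Divide the visits into consecutive blocks of length $q$, the last possibly shorter. The *block graph of order $q$* joins two visits if they lie in the same or adjacent blocks.

The second shrinks the fitted weights (2.3) to

$$
W_i^{(t)}=(1-t)\Sigma_i^{-1}+tW_i,\qquad 0<t\le1 .
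$$

The third concerns the one-parameter working correlation $\phi^{|t-s|}$, $0<\phi<1$, which CLLW use at irregular times. It is combined with the variances $\Sigma_i$. A single $\phi$ cannot match all the neighboring correlations $r_{ij}=\operatorname{cor}(e_{ij},e_{i,j+1})$, but it suffices to match them on a suitable average. Put $s_{ij}=\phi^{t_{i,j+1}-t_{ij}}$ and

$$
\Psi(\phi)=\sum_{i=1}^n\sum_{j<m_i}(\sigma_{ij}^{-2}+\sigma_{i,j+1}^{-2})\frac{s_{ij}(1+s_{ij}^2)}{(1-s_{ij}^2)^2}(r_{ij}-s_{ij}).
$$

**Theorem 4.** *(i) The fit on the block graph of order $q$ satisfies (3.2) for arbitrary $R_i$. It gives the optimal weights $W_i=R_i^{-1}$ whenever the order-$q$ antedependence model is correct.*

*(ii) Under the conditions of Theorem 1(i), with $g$ computed before shrinkage,*

$$
\frac{v(W^{(t)})}{v(\Sigma^{-1})}\le\frac{1+ct^2(g-1)}{\{1+t(g-1)\}^2}.
$$

*The bound is smallest at $t=1/c$, where it equals $c/(c+g-1)$. For a common decomposable graph with $c(G)=c\ge2$, the ratio is at most one for every $R$ if and only if $t\le2/c$.*

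*(iii) If $\Psi(\phi)\ge0$, the weights with working correlation $\phi^{|t-s|}$ satisfy (3.2). If all $r_{ij}>0$, then $\Psi$ has a root in $(0,1)$.*

**Remark 4.** With equal spacing and constant variance, $\Psi(\phi)=0$ equates the working lag-one correlation to the average true one. This is the usual moment fit in the GEE method of Liang and Zeger (1986). Part (iii) extends it to irregular times without losing the guarantee.

**Remark 5.** We evaluate the weights at their population values. In a common design with fixed $m$, one may instead use $(\widehat R^G)^{-1}$, where $\widehat R$ is a consistent estimate from an independent pilot sample. The limit law is unchanged. To see this, pass to a subsequence along which $\widehat R\to R$ almost surely, condition on the pilot sample, and use the continuity of the fit.

## 5. Numerical illustrations

The values in this section are evaluations of closed formulas for long, equally spaced series with constant variance.

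First take CLLW's ARMA(1,1) correlation, equal to $0.85\times0.9^k$ at lag $k\ge1$. The AR(1) fit promises the ratio $1/g=0.262$. Inequality (3.2) guarantees at most $0.455$ for any errors with the same lag-one correlation. The actual ratio is $0.310$.

Next take a subject-specific seasonal effect of period $q+1$, with correlation $-a/\{1+(q-1)a\}$ between distinct phases, where $0<a<1$. This is a limit of AR$(q+1)$ processes whose fitted polynomial is $A(z)=1+a(z+\dots+z^q)$. Appendix B.3 shows that in this limit

$$
\ell=\frac{(1+qa)^3+q(1-a)^3}{(1+qa^2)^2\{(1+qa)^{-1}+q(1-a)^{-1}\}}. \tag{5.1}
$$

**Table 1.** Variance of SGEE relative to PULS under seasonal errors.

| $q$ | $a$ | Promised | Actual | After shrinkage, $t=2/(q+1)$ | Worst case over all $R$ |
|---|---|---|---|---|---|
| 2 | 1/5 | 0.864 | 1.005 | 0.945 | 1.125 |
| 11 | 1/4 | 0.476 | 1.349 | 0.812 | 3.273 |
| 51 | 1/6 | 0.351 | 2.477 | 0.896 | 13.255 |

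In the second row, which corresponds to monthly visits, the fit promises to halve the variance and in fact raises it by 35%.

## 6. Conclusions and discussions

When the covariates are independent across visits, the worst-case cost of a decomposable working model is determined by the overlap of its cliques. The number of parameters does not determine it: the band graph of order $q\ge2$ is unsafe for long series, while the smaller first-order graph and the larger block graph are both safe.

We have not determined the best constant in the stationary bound $L_q\asymp q$, or the exact worst-case loss of unsafe nondecomposable graphs. The effect of estimating a growing number of edge correlations in dense designs also remains to be studied.

## Appendix A: Regularity conditions

**Assumption 1.** The visit times are nonrandom, and the $W_i$ are nonrandom and positive definite. The $e_i$ are independent and centered. The pairs $(X_{ij},Z_{ij})$ are i.i.d. over both indices and independent of the errors.

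**Assumption 2.** Assumptions 1–5 of CLLW hold. These are kernel, smoothness, moment and bandwidth conditions, and they include boundedness of the eigenvalues of $W_i$ and $W_iR_iW_i$. In addition, for some $\omega_n\to\infty$,

$$
\frac1{\omega_n}\sum_i\Lambda_i^\top W_i\Lambda_i\xrightarrow{P}\Omega_0,\qquad
\frac1{\omega_n}\sum_iE[\Lambda_i^\top W_ie_ie_i^\top W_i\Lambda_i]\to\Omega_1 .
$$

The terms of the second sum are uniformly $o(\omega_n)$, and $\Omega_0$ is positive definite on the orthogonal complement of $(0^\top,\theta_0^\top)^\top$.

Under these conditions, Theorem 1 of CLLW states that $\omega_n^{1/2}$ times the estimation error converges in law to $N(0,\Omega_0^+\Omega_1\Omega_0^+)$.

To deduce (2.1), note that the $\Lambda_{ij}$ are i.i.d. and centered. Hence $E[\Lambda_i^\top B\Lambda_i]=\operatorname{tr}(B)\Omega$ for nonrandom $B$, and the second sum equals $\sum_i\operatorname{tr}(W_iR_iW_i)\Omega$. The first sum has mean $a_n\Omega$, where $a_n=\sum_i\operatorname{tr}W_i$. Since $\Omega_0\neq0$, Markov's inequality forces $a_n\to\infty$. The diagonal entries of the $W_i$ contribute $a_n\{\Omega+o_P(1)\}$, by the weak law with bounded weights. The other entries contribute a centered term with variance $O(\sum_i\operatorname{tr}W_i^2)=O(a_n)$. Therefore $\Omega_0^+\Omega_1\Omega_0^+=\lim\omega_nv(W)\Omega^+$.

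**Remark 6.** These assumptions serve only to identify (2.1) as the asymptotic variance factor. The proofs below require only that the $R_i$ be positive definite.

## Appendix B: Proofs of the main results

Fix a subject. Let $\xi_j=e_j/\sigma_j$, let $C=\operatorname{Var}(\xi)$, and define

$$
\psi_j=\{(C^G)^{-1}\xi\}_j,\qquad K_j=\{(C^G)^{-1}\}_{jj},\qquad V_j=E\psi_j^2 .
$$

By uniqueness, fitting commutes with rescaling the coordinates. Thus $W_{jj}=K_j/\sigma_j^2$ and $(WRW)_{jj}=V_j/\sigma_j^2$, which gives

$$
(g,\ g^2\ell)=\sum_{i,j}\frac{\sigma_{ij}^{-2}}D\,(K_{ij},\ V_{ij}). \tag{B.1}
$$

We use two devices to construct examples.

- **Restriction.** If $R$ is block diagonal, then so is $R^G$, and its blocks are the fits on the induced subgraphs. This follows from uniqueness. We may therefore work on an induced subgraph and give the remaining visits uncorrelated errors.
- **Concentration.** In a common design, let $\sigma_j\to0$ with $C$ and the other variances fixed. By (B.1), $(g,g^2\ell)\to(K_j,V_j)$.

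We also use the standard formula for decomposable fits (Lauritzen, 1996, Chapters 2 and 5). The maximal cliques can be ordered as $J_1,J_2,\dots$ so that, for $l>1$, the separator $S_l=J_l\cap\bigcup_{k<l}J_k$ is a proper subset of an earlier clique. With $S_1=\emptyset$,

$$
(R^G)^{-1}=\sum_l\big([R_{J_l}^{-1}]^0-[R_{S_l}^{-1}]^0\big). \tag{B.2}
$$

Here $R_J$ is a principal submatrix, and $[\cdot]^0$ denotes padding with zeros.

### B.1. Proofs of Theorem 1 and Corollary 1

*Part (i).* Fix a visit $j$. For a set $J\ni j$, let $\psi_J=(C_J^{-1}\xi_J)_j$. Then $E[\psi_J\xi_k]=1\{k=j\}$ for $k\in J$, and $E\psi_J^2=(C_J^{-1})_{jj}$. So if $j\in S\subset J$, the difference $\psi_J-\psi_S$ is uncorrelated with $\xi_S$, and

$$
E(\psi_J-\psi_S)^2=(C_J^{-1})_{jj}-(C_S^{-1})_{jj}.
$$

For the first clique $J_l$ containing $j$ we have $j\notin S_l$, and we set $\delta_l=\psi_{J_l}-\psi_{\{j\}}=\psi_{J_l}-\xi_j$. For each later clique containing $j$ we have $j\in S_l$, and we set $\delta_l=\psi_{J_l}-\psi_{S_l}$. There are at most $c$ such variables, all uncorrelated with $\xi_j$. By (B.2),

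$$
\psi_j=\xi_j+\sum_l\delta_l,\qquad K_j=1+\sum_lE\delta_l^2,\qquad V_j=1+E\Big(\sum_l\delta_l\Big)^2. \tag{B.3}
$$

The Cauchy–Schwarz inequality yields

$$
K_j\ge1,\qquad 1\le V_j\le1+c(K_j-1). \tag{B.4}
$$

Averaging by (B.1) proves (3.1). If $g=1$, then every $\delta_l$ vanishes, so $\psi_j=\xi_j$ for all $j$ and $C^G=I$.

*Part (ii).* Choose $j$ in exactly $c$ maximal cliques. The graph $H$ induced on its neighbors is decomposable and has exactly $c$ maximal cliques. Restrict to $j$ and its neighbors.

Let $u$ be indexed by the neighbors, with positive definite covariance $T$, and let $e_j$ have unit variance and be independent of $u$. Give the neighbors the errors $u+xe_j$, for a vector $x\ne0$. Replacing $T$ by $T^H$ preserves all variances and edge covariances. With $P=(T^H)^{-1}$, it produces the precision matrix

$$
\begin{pmatrix}1+x^\top Px&-x^\top P\\-Px&P\end{pmatrix}.
$$

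This vanishes on the nonedges, so it is the fitted precision. Hence $\psi_j=e_j-x^\top Pu$, and

$$
K_j=1+x^\top Px,\qquad V_j=1+\tau(K_j-1),\qquad \tau=\frac{x^\top PTPx}{x^\top Px}.
$$

Rescaling $x$ gives any $K_j>1$ without changing $\tau$. By concentration, it suffices to show that $\tau$ takes every value in $(0,c)$. The set of pairs $(T,x)$ is connected, because $H$ has at least two vertices. So we need only approach the two endpoints.

Since $c\ge2$, the graph $H$ has two nonadjacent vertices. Let $T$ be the identity except for correlation $\rho$ between them, and let $x$ be their indicator vector. Then $P=I$ and $\tau=1+\rho$, which tends to zero as $\rho\to-1$.

For the other endpoint, order the cliques of $H$ as in (B.2). We assign vectors to the vertices so that those of each maximal clique sum to zero and satisfy no other linear relation. Suppose this has been done before $J_l$. The vectors on $S_l$ are independent, because $S_l$ is empty or a proper subset of an earlier clique. Give new orthogonal directions to all but one of the vertices of $J_l\setminus S_l$. Give the last one minus the sum of the other vectors in $J_l$. This completes the induction.

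Let $T_0$ be the Gram matrix of these vectors, and take

$$
T=sT_0+\mathbf 1\mathbf 1^\top+s^{-1}I,\qquad x=\mathbf 1,\qquad s\to\infty .
$$

For a maximal clique $J$ of size $k$ and a nonempty separator $S$,

$$
\mathbf 1^\top T_J^{-1}\mathbf 1\ge\frac{k^2}{\mathbf 1^\top T_J\mathbf 1}=\frac{k^2}{k^2+k/s}\to1,\qquad
\mathbf 1^\top T_S^{-1}\mathbf 1\le\frac{\mathbf 1^\top (T_0)_S^{-1}\mathbf 1}{s}\to0 .
$$

By (B.2), $\liminf\mathbf 1^\top P\mathbf 1\ge c$. Since $T-\mathbf 1\mathbf 1^\top$ is positive definite, $\tau\ge\mathbf 1^\top P\mathbf 1$. This proves part (ii).

For Corollary 1, the upper bound in (3.1) is maximized at $g=2(c-1)/c$, where it equals $c^2/\{4(c-1)\}$. It is at most one for $g\ge c-1$, and it reduces to (3.2) for $c=2$. Multiplied by $g$, it becomes $c-(c-1)/g$, whose supremum is $c$. ∎

### B.2. Proof of Theorem 2

Clearly (b) implies (a).

*Proof that (c) implies (b) and the last assertion.* By (B.1), it suffices to prove $V_j\le2K_j-1$ at each vertex. Both quantities depend only on the component of $j$, and (B.4) covers the decomposable components.

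It remains to treat the cycle $1,2,3,4$, where we may take $j=1$. Let $x$ and $y$ be the true and fitted $(2,4)$ correlations. Changing the sign of $\xi_4$ if necessary, assume that $x\ge y$.

Consider positive definite completions with $(2,4)$ entry $z$. The block $\{2,3,4\}$ has determinant $\Delta(z)=(z-z_-)(z_+-z)$, where $-1\le z_-<z_+\le1$. The residual variance of $\xi_1$ given $(\xi_2,\xi_4)$ is

$$
\kappa(z)=1-\frac{a_+}{1+z}-\frac{a_-}{1-z},\qquad a_\pm=\tfrac12(C_{12}\pm C_{14})^2 .
$$

The full determinant is at most $\Delta(z)\kappa(z)$. Whenever both factors are positive, equality is attained by making $\xi_1$ and $\xi_3$ partially uncorrelated given $(\xi_2,\xi_4)$. Thus $y$ is an interior maximizer of $\Delta\kappa$, and

$$
K_1=\frac1{\kappa(y)},\qquad \frac{\kappa'(y)}{\kappa(y)}=\frac1{z_+-y}-\frac1{y-z_-}. \tag{B.5}
$$

The fitted residual is

$$
\frac{\psi_1}{K_1}=\xi_1-\frac{C_{12}+C_{14}}{2(1+y)}(\xi_2+\xi_4)-\frac{C_{12}-C_{14}}{2(1-y)}(\xi_2-\xi_4).
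$$

Its true variance is $\kappa(y)+(x-y)\kappa'(y)$, so $V_1-K_1=K_1^2(x-y)\kappa'(y)$. Put $w=(x-y)/(1+y)\ge0$. From (B.5), $x<z_+$ and $z_-\ge-1$, we obtain

$$
V_1-K_1\le K_1(1-w).
$$

From $\kappa'(y)\le a_+/(1+y)^2\le\{1-\kappa(y)\}/(1+y)$, we obtain

$$
V_1-K_1\le wK_1(K_1-1).
$$

Use the first inequality if $wK_1\ge1$, and the second otherwise. In both cases $V_1-K_1\le K_1-1$.

*Proof that (a) implies (c).* We begin with a test for unsafety.

**Lemma 1.** *Let $H$ be an induced subgraph of $G$ not containing $j$, and let $N$ be the set of neighbors of $j$ in $H$. Suppose that a positive definite correlation matrix $T$ on $H$ and a vector $a$ supported on $N$ satisfy $a^\top Ta>2a^\top T^Ha$. Then $G$ is not safe.*

*Proof.* Restrict to $H$ and $j$. Let $\operatorname{Var}(\xi_H)=T$ and $\operatorname{Cov}(\xi_H,\xi_j)=\varepsilon T^Ha$, for small $\varepsilon$. Then $\psi_j/K_j=\xi_j-\gamma^\top\xi_H$, where $\gamma$ is supported on $N$ and solves $(C^G)_N\gamma_N=\varepsilon(T^H)_Na_N$. By continuity of the fit, $\gamma=\varepsilon\{a+o(1)\}$. Hence, for small $\varepsilon\neq0$,

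$$
V_j/K_j^2=1+\varepsilon^2(a^\top Ta-2a^\top T^Ha)+o(\varepsilon^2)>1 .
$$

Concentration completes the proof. ∎

The lemma excludes three configurations from a safe graph.

1. *A vertex with three pairwise nonadjacent neighbors.* Here $T^H=I$. Take $a=\mathbf 1$ and all three correlations equal to $3/4$. The ratio $a^\top Ta/a^\top T^Ha$ is $5/2$.

2. *A vertex outside an induced path with $k\ge3$ edges, adjacent to both ends.* Give distinct vertices at distance $d$ on the path the correlation $(1-\delta)\cos(d\alpha)$. The fitted correlation of the ends is $\{(1-\delta)\cos\alpha\}^k$. Let $a$ be the contrast of the ends. As $\delta\downarrow0$, the ratio tends to $(1-\cos k\alpha)/(1-\cos^k\alpha)$. This tends to $k>2$ as $\alpha\to0$.

3. *A vertex outside an induced four-cycle, adjacent to two opposite vertices, say 2 and 4.* Take edge correlations $\sqrt{3/8}$, $T_{13}=6/7$ and $T_{24}=-1/8$. This is positive definite, since $(1+T_{13})(1+T_{24})>3/2$. Replacing both $T_{13}$ and $T_{24}$ by $1/2$ gives a positive definite matrix whose inverse vanishes at those positions, so this matrix is $T^H$. The contrast of 2 and 4 gives the ratio $9/4$.

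Now consider a component of a safe graph. By configuration 2, it has no induced cycle of length five or more.

Suppose that it contains an induced cycle $1,2,3,4$ and another vertex. Then some vertex $v$ outside the cycle is adjacent to it. If $v$ has exactly one neighbor on the cycle, configuration 1 occurs at that neighbor. If it has two opposite neighbors, configuration 3 occurs. Otherwise its neighbors on the cycle are, say, 1 and 2. Then 1 is adjacent to both ends of the induced path $v,2,3,4$, which is configuration 2. So the component is either a four-cycle or decomposable.

In the decomposable case, a neighborhood contains no three pairwise nonadjacent vertices, no induced path on four vertices and no induced four-cycle. That $c\le2$ follows is part of the characterization of dominoes, and we include the short argument.

If the neighborhood is not complete, choose nonadjacent $a,b$ in it. Split it into the set $N_0$ of common neighbors of $a$ and $b$, the set $N_a$ consisting of $a$ and its other neighbors, and the analogous set $N_b$. The first exclusion shows that these sets cover the neighborhood and that $N_a$ and $N_b$ are cliques. The third shows that $N_0$ is a clique. An edge between $a'\in N_a$ and $b'\in N_b$ would give the induced path $a,a',b',b$. A missing edge between $a'\in N_a$ and $u\in N_0$ would give the induced path $a',a,u,b$, and similarly for $N_b$. So the only maximal cliques of the neighborhood are $N_0\cup N_a$ and $N_0\cup N_b$. ∎

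### B.3. Proof of Theorem 3

*The stationary limit.* The Toeplitz covariance with density $|A|^{-2}$ matches $R$ on the band and has a banded inverse, so it equals $R^G$. For $q<j\le m-q$, row $j$ of $W$ consists of the Fourier coefficients of $|A|^2$. By (B.2), the remaining rows are bounded uniformly in $m$. Therefore

$$
g\to\int|A|^2\int f,\qquad g\ell\to\frac{\int|A|^4f}{\int|A|^2}, \tag{B.6}
$$

which gives (3.3). Both upper bounds in the theorem follow from Theorem 1 with $c=q+1$.

For the lower bounds, we use a classical form of Szegő quadrature (see Simon, 2005). For a polynomial $A$ of degree at most $q$, write $A^*(z)=z^qA(1/z)$.

**Lemma 2.** *Let $A$ be real, of degree at most $q$, with no zeros in the closed disc. Put $b=zA^*/A$. For $0<t<1$, the function $f_t=(1-t^2)/|A-tzA^*|^2$ is an AR$(q+1)$ spectral density whose fit of order $q$ is $|A|^{-2}$. For continuous $\varphi$,*

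$$
\lim_{t\uparrow1}\int\varphi f_t=\sum_{b(\zeta)=1}\frac{\varphi(\zeta)}{|A(\zeta)|^2|b'(\zeta)|}. \tag{B.7}
$$

*Also $b(1)=1$ and $b'(1)=q+1-2A'(1)/A(1)>0$.*

*Proof.* The function $b$ is a Blaschke product of degree $q+1$. So $A(1-tb)$ has no zeros in the closed disc, and on the circle

$$
f_t=|A|^{-2}\sum_{k\in\mathbb Z}t^{|k|}b^k .
$$

On the circle, $b|A|^{-2}=z^{q+1}A^{-2}$. Hence the terms with $k\ge1$, and their conjugates, have no Fourier coefficients of orders $-q,\dots,q$. This identifies the fit. The series is the Poisson kernel evaluated at $\arg b$, which increases along the circle at rate $|b'|>0$. A change of variable gives (B.7). Logarithmic differentiation gives $b'(1)$. ∎

*The seasonal example.* Take $A=1+a(z+\dots+z^q)$ with $0<a<1$. This polynomial also appears in Section 2 of Aptekarev, Denisov and Tulyakov (2016). In the closed disc, $(1-z)A=1-(1-a)z-az^{q+1}$ vanishes only at $z=1$, and $A(1)>0$. So Lemma 2 applies.

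We have $1-b=(1-z^{q+1})/A$. The nodes in (B.7) are therefore the $(q+1)$th roots of unity, with $|b'(\zeta)|=(q+1)/|A(\zeta)|$. Moreover $A(1)=1+qa$, and $A(\zeta)=1-a$ at the other nodes. Thus $\int|A|^2=1+qa^2$, and

$$
\int f_t=\frac{(1+qa)^{-1}+q(1-a)^{-1}}{q+1},\qquad
\int|A|^4f_t\to\frac{(1+qa)^3+q(1-a)^3}{q+1}. \tag{B.8}
$$

This proves (5.1). As $a\to0$, (5.1) equals $1+2q(q-1)a^3+O(a^4)$, so $L_q>1$ for $q\ge2$.

*Part (i).* Let $a\uparrow1$ in (B.6) and (B.8). We obtain a sequence of finite stationary blocks whose values $(g_1,\ell_1)$ satisfy $g_1\to\infty$ and $g_1\ell_1\to q+1$. Fix $g_0>1$. To a block of length $k$, append $k\lfloor g_1/(g_0-1)\rfloor$ uncorrelated visits of the same variance. Each of these has $(K_j,V_j)=(1,1)$. By restriction and (B.1),

$$
(g,\ g^2\ell)\to\big(g_0,\ 1+(q+1)(g_0-1)\big).
$$

Taking the supremum over $g_0$ proves part (i).

*The linear lower bound.* Keeping only the node $\zeta=1$ in (B.7) gives

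$$
L_q\ge\frac{A(1)^2}{b'(1)\,(\int|A|^2)^2\int|A|^{-2}}. \tag{B.9}
$$

We construct $A$ with $A(1)^2\gtrsim q$ and with every factor in the denominator bounded. All implied constants are absolute. The form $Q(1+F)+Q^*$ used below is taken from Aptekarev, Denisov and Tulyakov (2016).

Let $M=\lfloor q/2\rfloor$, and let $\mathcal F_k=k^{-1}|1+z+\dots+z^{k-1}|^2$ be the Fejér kernel. By the Fejér–Riesz theorem, there is a real polynomial $Q$ of degree less than $M$, with no zeros in the closed disc and $Q(1)>0$, such that on the circle

$$
|Q|^2=\mathcal F_M+\sum_{k=1}^Mk^{-4/3}\mathcal F_k\ \ge1 .
$$

Define

$$
F(z)=\frac1M+\sum_{k=1}^Mk^{-7/3}(1-z^k),\qquad \Phi=1+F+\frac{Q^*}Q,\qquad A=Q\Phi=Q(1+F)+Q^* .
$$

The degree of $A$ is at most $q$. In the closed disc $|Q^*/Q|\le1$, so $\operatorname{Re}\Phi\ge\operatorname{Re}F\ge1/M$, and $A$ has no zeros there. Since $|F|\lesssim1$ and $\int|Q|^2\lesssim1$, we have $\int|A|^2\lesssim1$. Also $A(1)^2\ge4Q(1)^2\ge4M$.

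Next, direct differentiation gives

$$
b'(1)=1+\frac{\{q-2Q'(1)/Q(1)\}F(1)-2F'(1)}{2+F(1)} .
$$

The maximum of $|Q|$ on the circle is at 1, so Bernstein's inequality gives $|Q'(1)|\le MQ(1)$. Together with $F(1)=1/M$, $q\le3M$ and $|F'(1)|\lesssim1$, this shows that $b'(1)\lesssim1$.

It remains to bound $\int|A|^{-2}$. On the circle,

$$
|A|^{-2}=\frac{\operatorname{Re}(1/\Phi)}{|Q|^2\operatorname{Re}\Phi}\le\frac{\operatorname{Re}(1/\Phi)}{|Q|^2\operatorname{Re}F}. \tag{B.10}
$$

Write $z=e^{i\lambda}$ with $0<|\lambda|\le\pi$, and let $l=\lfloor\pi/|\lambda|\rfloor$. For $k\le l$, we have $\mathcal F_k\ge4k/\pi^2$ and $1-\cos k\lambda\ge2k^2\lambda^2/\pi^2$. If $l\le M$, summing over $k\le l$ gives $|Q|^2\gtrsim l^{2/3}$ and $\operatorname{Re}F\gtrsim\lambda^2l^{2/3}$. If $l>M$, then $|Q|^2\ge\mathcal F_M\gtrsim M$ and $\operatorname{Re}F\ge1/M$. In either case,

$$
|Q|^2\operatorname{Re}F\gtrsim|\lambda|^{2/3}. \tag{B.11}
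$$

The Laurent polynomial $Q(z)Q(1/z)$ has nonnegative coefficients. Hence $Q^*(r)/Q(r)\ge0$, and so $\Phi(r)\ge1$, for $0\le r<1$. Consider the positive measure $d\nu=\operatorname{Re}(1/\Phi)\,d\lambda/(2\pi)$. Its Poisson integral at $r$ is $1/\Phi(r)\le1$, so its total mass is at most one. For $0<\delta\le1$, the Poisson kernel at $r=1-\delta$ is at least $1/(2\delta)$ on $[-\delta,\delta]$. Thus $\nu[-\delta,\delta]\le2\delta$.

By (B.10), (B.11) and a dyadic decomposition,

$$
\int|A|^{-2}\lesssim\int|\lambda|^{-2/3}\,d\nu\lesssim1+\sum_{k\ge0}2^{2k/3}2^{-k}\lesssim1 .
$$

Now (B.9) gives $L_q\gtrsim q$. ∎

### B.4. Proof of Proposition 1

For $\Gamma=I$, apply Corollary 1. Otherwise, choose $j\neq a$ maximizing $|\Gamma_{ja}|$, and call the maximum $\mu\in(0,1)$. Since $m\ge4$, after exchanging $j$ and $a$ if necessary there is a visit $k$ with $|k-j|=1$ and $|k-a|\ge2$.

Let $E_{jk}$ denote the matrix units, and set

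$$
B=E_{jk}+E_{kj},\qquad R_0=I+\tfrac12(E_{ak}+E_{ka}),\qquad R=R_0+\varepsilon B .
$$

The Markov fit is $I+\varepsilon B$, so $W=I-\varepsilon B+O(\varepsilon^2)$. Consequently,

$$
\begin{aligned}
\log\frac{v_\Gamma(W)}{v_\Gamma(I)}
&=-2\varepsilon\left\{\frac{\operatorname{tr}(\Gamma BR_0)}{\operatorname{tr}(\Gamma R_0)}-\frac{\operatorname{tr}(\Gamma B)}m\right\}+O(\varepsilon^2)\\
&=-\varepsilon\,\frac{m\Gamma_{ja}-4\Gamma_{jk}\Gamma_{ak}}{m(m+\Gamma_{ak})}+O(\varepsilon^2).
\end{aligned}
$$

The numerator is nonzero because $m\mu>4\mu^2$. A small $\varepsilon$ of the appropriate sign makes the logarithm positive. ∎

### B.5. Proof of Theorem 4

*(i)* The block graph is complete, or its maximal cliques are the unions of two adjacent blocks. So it is decomposable with $c\le2$, and (3.2) applies. It contains the band graph of order $q$. If $R_i^{-1}$ vanishes outside that band, uniqueness gives $R_i^{G_i}=R_i$.

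*(ii)* Shrinkage replaces $\psi_j$ by $\xi_j+t(\psi_j-\xi_j)$. By (B.3), it multiplies $K_j-1$ by $t$ and $V_j-1$ by $t^2$. Hence

$$
\frac{v(W^{(t)})}{v(\Sigma^{-1})}=\frac{1+t^2(g^2\ell-1)}{\{1+t(g-1)\}^2}.
$$

Theorem 1(i) gives the stated bound, whose derivative in $t$ has the sign of $(g-1)(ct-1)$. The bound is at most one for all $g>1$ exactly when $ct\le2$. By Theorem 1(ii), this condition is also necessary for the ratio itself to be at most one for every $R$.

*(iii)* Define $\psi_j,K_j,V_j$ using the working correlation in place of $C^G$, so that (B.1) still holds. The working correlation is Markov, and its tridiagonal inverse gives

$$
\psi_j=\tfrac12(\chi_-+\chi_+),\qquad
\chi_\pm=\frac{(1+s_\pm^2)\xi_j-2s_\pm\xi_{j\pm1}}{1-s_\pm^2},\qquad
K_j=1+\sum_\pm\frac{s_\pm^2}{1-s_\pm^2}.
$$

Here $s_\pm$ are the working correlations with the two neighbors, and $s_\pm=0$ for a missing neighbor. If the corresponding true correlation is $r$, then

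$$
E\chi^2=1+\frac{4s^2}{1-s^2}-\frac{4s(1+s^2)}{(1-s^2)^2}(r-s).
$$

Since $V_j\le\tfrac12(E\chi_-^2+E\chi_+^2)$, (B.1) gives

$$
g^2\ell\le2g-1-2\Psi(\phi)/D .
$$

This proves (3.2) when $\Psi(\phi)\ge0$. If all $r_{ij}\in(0,1)$, every term of $\Psi$ is positive for small $\phi$ and negative for $\phi$ near one, so a root exists. ∎
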